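\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tH}{\widetilde{\mathbb{H}}}
\newcommand{\bad}{\mathcal{B}_n}
\newcommand{\lam}{\lambda}
\newcommand{\lbar}{\overline{\lambda}}
\newcommand{\cT}{\overline{\Theta}}
\newcommand{\p}{\partial}
\newcommand{\tz}{\theta_0}
\newcommand{\tes}{\hat{\theta}_n}
\newcommand{\lx}{X^\star}
\newcommand{\ly}{Y^\star}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\sumj}{\sum_{j=1}^n}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\scl}{\xrightarrow{\mathcal{L}_s}}
\DeclareMathOperator{\tr}{tr}

\title[Mixed normality of robustified volatility estimators]
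{A short proof of asymptotic mixed normality for robustified Gaussian quasi-likelihood estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Eguchi and Masuda that the density-power and H\"older-based Gaussian quasi-likelihood estimators of volatility are asymptotically mixed normal despite jumps and spike noise. One argument covers both estimators, with a fixed or a vanishing tuning parameter. Apart from basic It\^o calculus, it uses only the central limit theorem for i.i.d.\ vectors and the weighted arithmetic--geometric mean inequality. It needs no moment conditions on the coefficient processes. We also correct two misprinted constants and explain why the identifiability condition has to be read pathwise.
\end{abstract}

\maketitle

\section{Introduction}

Consider a $d$-dimensional response and a $d'$-dimensional covariate given by
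\begin{align}
\ly_t &= \ly_0+\int_0^t\mu_s\,ds+\int_0^t\sigma(\lx_{s-},\theta)\,dw_s+J_t, \label{eq:Y}\\
\lx_t &= \lx_0+\int_0^t\mu'_s\,ds+\int_0^t\sigma'_{s-}\,dw'_s+J'_t, \label{eq:X}
\end{align}
where $J$ and $J'$ are finite-activity jump processes. The task is to estimate $\theta$ from records at the times $t_j=jT/n$, with $T$ fixed, when some records are spoiled by spikes. For clean continuous data, the Gaussian quasi-likelihood function (GQLF) yields an asymptotically mixed normal estimator \cite{GJ,UY}, but one large increment can ruin it. Eguchi and Masuda \cite{EM} built two bounded versions of the GQLF from the divergences of \cite{BHHJ,JHHB}. Their main result \cite[Theorem 3.5]{EM} says that the maximizers remain mixed normal under contamination, and that the clean covariance is recovered if the tuning parameter $\lam$ tends to zero slowly enough.

The earlier work closest to ours is of three kinds.
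\begin{itemize}
\item \textit{The original proof \cite[Appendices A and B]{EM}.}
The quasi-likelihood and three of its derivatives are approximated to within $o_p(\sqrt n)$, uniformly in $\theta$, by splitting the Euler error into six terms and using the Burkholder and Sobolev inequalities. The score is treated by Jacod's stable limit theorem \cite{Jac} and martingale representation. The limiting contrast and the Hessian are then computed for each estimator. We know of no other proof; the sequel \cite{EM2} quotes this one.
\item \textit{Limit theorems for functionals of increments \cite{BGJPS,Diop,JP}.}
These treat general even test functions, in \cite{Diop,JP} with random weights. They also rest on stable limit theorems for martingale arrays, and we use none of them.
\item \textit{Divergence-based estimation for ergodic diffusions \cite{LS,NS}.}
There the time horizon grows and the limit is an ordinary normal law.
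\end{itemize}

Our aim is a self-contained and much shorter proof. Four observations make it possible.
\begin{enumerate}
\item After a constant is subtracted, both quasi-likelihoods are given by one formula that is smooth in $\lam$ up to and including $\lam=0$. The four cases of the theorem become one.
\item Precision $o_p(\sqrt n)$ is needed only for the score at the true value. Everything uniform in $\theta$ is a plain law of large numbers, so no Sobolev inequality is required.
\item The coefficients in the score may be replaced by step processes, at an $L^2$-cost given by the isometry. After that, the Euler error cancels by one reflection of the Wiener process, and the main term is a finite combination of i.i.d.\ sums. This replaces both Jacod's theorem and martingale representation.
\item One scalar inequality locates the maximum of the expected contrast. This gives consistency and centers the score. It also gives the Hessian without computing second derivatives.
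\end{enumerate}

The individual devices are known. The removal of contaminated intervals by a bound of order $1/\lam$, and the Gaussian moment formula \eqref{eq:gauss}, are as in \cite{EM}. The Box--Cox form in (1) is noted, but not used, in \cite[Remark 3.1]{EM}. Cancellation by parity appears in \cite{BGJPS,EM}, and localization is standard \cite{JP}. Lemma \ref{lem:clt} combines R\'enyi's mixing property (see \cite{AE}) with the freezing of weights on coarse blocks, as in \cite{CNW}. The Hessian comes from the classical information identity for unbiased estimating functions.

The printed statement in \cite{EM} needs two repairs, whichever proof is used. Its identifiability condition must be read pathwise (Section \ref{sec:compare}), and two constants in the covariance are misprinted (Remark \ref{rem:typo}).

Section \ref{sec:model} describes the model and checks that our setting contains that of \cite{EM}. Section \ref{sec:ql} defines the estimators and states the theorem. Appendix \ref{sec:aux} supplies the probabilistic lemmas, and Appendix \ref{sec:proof} completes the proof.

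\subsection*{Notation and conventions}
We put $h=T/n$, $\int_j=\int_{t_{j-1}}^{t_j}$ and $\Delta_j\xi=\xi_{t_j}-\xi_{t_{j-1}}$. For matrices, $A^{\otimes2}=AA^\top$; linear and quadratic forms are written $M[u]$ and $M[u^{\otimes 2}]$. The $N_d(0,S)$-density is $\phi(\cdot;S)$, we set $\phi=\phi(\cdot;I_d)$, and $Z$ is a vector with density $\phi$. Constants $C$, including those implicit in $\lesssim$, do not depend on $n$, $j$, $\theta$ or $\lam$.

Let $\eta\sim N_p(0,I_p)$ be independent of the underlying $\sigma$-field $\F$. Stable convergence $\xi_n\scl\xi$ means that $(\xi_n,U)\to(\xi,U)$ in law for every $\F$-measurable random vector $U$. For $\xi=\Sigma^{1/2}\eta$ with $\F$-measurable $\Sigma$, this is equivalent to
\begin{equation}\label{eq:stable}
E\big[Ue^{i\xi_n[u]}\big]\to E\big[Ue^{-\Sigma[u^{\otimes2}]/2}\big]
\end{equation}
for all $u\in\R^p$ and all bounded $\F$-measurable $U$.

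\section{Contaminated volatility regression model}\label{sec:model}

\subsection{Model and assumptions}

Let $(\Omega,\F,(\F_t)_{t\le T},P)$ satisfy the usual conditions. It carries an $r'$-dimensional $(\F_t)$-Wiener process $w'$, whose first $r$ coordinates form $w$. In \eqref{eq:Y} and \eqref{eq:X}, the processes $\mu,\mu',\sigma',J,J'$ are adapted and c\`adl\`ag, and $J,J'$ are piecewise constant with finitely many jumps. The function $\sigma$ is Borel, and $S:=\sigma^{\otimes2}$. The data are generated with $\theta=\tz\in\Theta$, where $\Theta\subset\R^p$ is open, bounded and convex. We observe
\[
X_{t_j}=\lx_{t_j}+\Upsilon'_j,\qquad Y_{t_j}=\ly_{t_j}+\Upsilon_j,\qquad j=0,\dots,n,
\]
where the spikes $\Upsilon_j,\Upsilon'_j$ are random vectors that may depend on $n$. The set of contaminated indices is
\[
\bad:=\big\{1\le j\le n:\ (J,J')\text{ jumps in }(t_{j-1},t_j],\text{ or }\Upsilon_j\ne\Upsilon_{j-1},\text{ or }\Upsilon'_{j-1}\ne0\big\}.
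\]

\begin{ass}[Diffusion coefficient]\label{A:S}
The function $S(\cdot,\tz)$ is of class $\mathcal C^2$. The functions $\p_\theta^kS$, $0\le k\le3$, are continuous on $\R^{d'}\times\cT$. On this set $S$ is invertible and
\[
|S(x,\theta)^{-1}|+\max_{0\le k\le3}|\p_\theta^kS(x,\theta)|\lesssim(1+|x|)^C.
\]
\end{ass}

\begin{ass}[Tuning parameter and contamination]\label{A:B}
The non-random sequence $\lam_n\in(0,\lbar]$ converges to some $\lam_\infty\in[0,\lbar]$, where $\lbar<\infty$. For every $c>0$,
\begin{equation}\label{eq:few}
\sum_{j\in\bad}(1+|X_{t_{j-1}}|)^c=o_p(\lam_n\sqrt n).
\end{equation}
\end{ass}

\begin{ass}[Identifiability]\label{A:I}
Almost surely, for every $\theta\in\cT\setminus\{\tz\}$ there is $t\in[0,T)$ with $S(\lx_t,\theta)\ne S(\lx_t,\tz)$.
\end{ass}

\subsection{Comparison with the original assumptions}\label{sec:compare}

Assumption \ref{A:S} is weaker than \cite[Assumption 2.1]{EM}, which asks for $S\in\mathcal C^{2,4}$ with polynomial bounds on $S^{-1}$ and on all the derivatives. Assumptions 2.2--2.4 and 2.6 of \cite{EM} include the following, for some $\kappa>1/2$.
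\begin{itemize}
\item The spikes are adapted, and $P[j\in\bad\,|\,\F_{t_{j-1}}]\lesssim(1+|X_{t_{j-1}}|)^Ch^\kappa$.
\item Every moment of $\lx_0,\mu'_t,\sigma'_t,J'_t,\Upsilon'_j$ is bounded uniformly in $t,n,j$. By the Burkholder--Davis--Gundy (BDG) inequality, the same then holds for $X_{t_j}$.
\item Either $\lam_n$ is constant, or $\lam_n\to0$ and $\sqrt n\,h^\kappa/\lam_n\to0$.
\end{itemize}
The sum in \eqref{eq:few} then has mean $O(nh^\kappa)=o(\lam_n\sqrt n)$, so Assumption \ref{A:B} holds. Moreover $P[n\in\bad]\to0$, so $\lx$ a.s.\ does not jump at $T$, and allowing $t=T$ in Assumption \ref{A:I} would change nothing.

As printed, \cite[Assumption 2.5]{EM} requires only that
\begin{equation}\label{eq:weak}
P\big[S(\lx_t,\theta)=S(\lx_t,\tz)\text{ for all }t\le T\big]<1\qquad(\theta\ne\tz).
\end{equation}
For non-random $\lx$ this is Assumption \ref{A:I}. In general, the proof in \cite{EM} uses the pathwise form, because Lemma B.1 there needs an a.s.\ unique maximizer of the limiting contrast.

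Condition \eqref{eq:weak} alone is not enough. Take $d=d'=p=1$, $\Theta=(-2,2)$ and $S(x,\theta)=\exp(\theta^2+\theta\sin x)$, with no drift or contamination, and let $\lx_t\equiv\lx_0$ be uniform on $\{0,1\}$. For both $\tz=1$ and $\tz=-1$, all the printed assumptions hold and the information $(2\tz+\sin\lx_0)^2/2$ is positive. Yet, given $\lx_0=0$, the data have the same law under the two values. Hence no estimator is consistent at both.

\section{Robustified quasi-likelihoods}\label{sec:ql}

\subsection{A common form}

Put $K_\lam=(2\pi)^{-d\lam/2}(\lam+1)^{-1-d/2}$. The two GQLFs of \cite{EM} are the sums over $j\le n$ of
\begin{equation}\label{eq:summand}
(\det S)^{-\alpha\lam/2}\Big(\frac1\lam\phi(S^{-1/2}y)^\lam-\beta\Big),\qquad S=S(x,\theta),
\end{equation}
evaluated at $(x,y)=(X_{t_{j-1}},h^{-1/2}\Delta_jY)$. The functions $\alpha,\beta$ of $\lam$ are listed below, together with two functions $\gamma,\varepsilon$ that will enter the limit law.
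\[
\renewcommand{\arraystretch}{2}
\begin{array}{l|cccc}
 &\alpha&\beta&\gamma&\varepsilon\\ \hline
\text{density-power}&1&K_\lam&\dfrac{\lam^2}{2}&\dfrac{\lam^2K_{2\lam}}{2\lam+1}-\dfrac{\lam^2K_\lam^2}{4}\\
\text{H\"older-based}&\dfrac1{\lam+1}&0&0&\dfrac{\lam^2K_{2\lam}}{4(2\lam+1)(\lam+1)^2}
\end{array}
\]
Let $\ell=-\frac12\{d\log2\pi+\alpha\log\det S+S^{-1}[y^{\otimes2}]\}$, so that the first term of \eqref{eq:summand} is $e^{\lam\ell}/\lam$. Subtracting $1/\lam$ from \eqref{eq:summand} gives
\begin{equation}\label{eq:zeta}
\zeta(x,y,\theta;\lam):=\ell\int_0^1e^{s\lam\ell}\,ds-\beta(\det S)^{-\alpha\lam/2}.
\end{equation}
This is even in $y$ and smooth in $\lam\in[0,\lbar]$. At $\lam=0$ it is $\log\phi(y;S)$ plus a constant. The subtraction affects neither maximizers nor $\theta$-derivatives, so we work with
\[
\HH_n(\theta):=\sumj\zeta(X_{t_{j-1}},h^{-1/2}\Delta_jY,\theta;\lam_n),\qquad
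\Delta_n:=n^{-1/2}\p_\theta\HH_n(\tz).
\]
The estimator $\tes$ is any measurable maximizer of $\HH_n$ over $\cT$.

\subsection{The main theorem}

Write
\[
\rho(x)=S(x,\tz)^{1/2},\quad \dd(x)=\det S(x,\tz),\quad A_k(x)=\rho(x)^{-1}\p_{\theta_k}S(x,\tz)\rho(x)^{-1}.
\]
For $\lam\in[0,\lbar]$, define $p\times p$ matrices by
\begin{align}
\Gamma_{0,kl}(\lam)&=\frac{K_\lam}{2(\lam+1)T}\int_0^T\dd^{-\alpha\lam/2}\big\{\tr(A_kA_l)+\gamma\tr A_k\tr A_l\big\}\,dt,\label{eq:Gam}\\
\Sigma_{0,kl}(\lam)&=\frac1T\int_0^T\dd^{-\alpha\lam}\Big\{\frac{K_{2\lam}}{2(2\lam+1)}\tr(A_kA_l)+\varepsilon\tr A_k\tr A_l\Big\}\,dt,\label{eq:Sig}
\end{align}
where the integrands are evaluated at $\lx_t$. The traces do not change if $A_k$ is replaced by $S^{-1}\p_{\theta_k}S$, which is the form used in \cite{EM}. Both matrices are continuous in $\lam$, and at $\lam=0$ both equal the Fisher information
\[
\mathcal I(\tz)=\Big(\frac1{2T}\int_0^T\tr(A_kA_l)(\lx_t)\,dt\Big)_{k,l}.
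\]
Since $A_k$ is symmetric and $\gamma\ge0$, the form $\Gamma_0(\lam)[u^{\otimes2}]$ is nonnegative, and vanishes exactly when $\sum_ku_kA_k(\lx_t)=0$ for a.e.\ $t$. So positive definiteness of $\Gamma_0(\lam)$ does not depend on $\lam$.

\begin{thm}\label{thm}
Under Assumptions \ref{A:S} and \ref{A:B}, the following hold for both the density-power and the H\"older-based estimator.
\begin{enumerate}
\item If Assumption \ref{A:I} holds, then $\tes\cip\tz$.
\item If $\tes\cip\tz$ and $\Gamma_0(\lam_\infty)$ is a.s.\ positive definite, then
\begin{equation}\label{eq:main}
\sqrt n(\tes-\tz)=\Gamma_0(\lam_n)^{-1}\Delta_n+o_p(1)\scl\Gamma_0(\lam_\infty)^{-1}\Sigma_0(\lam_\infty)^{1/2}\eta.
\end{equation}
\end{enumerate}
In particular, the limit is mixed normal with covariance $\Gamma_0(\lam)^{-1}\Sigma_0(\lam)\Gamma_0(\lam)^{-1}$ if $\lam_n\equiv\lam$, and it is $\mathcal I(\tz)^{-1/2}\eta$ if $\lam_n\to0$.
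\end{thm}

By Section \ref{sec:compare}, this contains all four cases of \cite[Theorem 3.5]{EM}; for $\lam_n\to0$, invertibility of $\mathcal I(\tz)$ is implicit in the statement there. Nothing is lost by the pathwise reading of identifiability. Indeed, \eqref{eq:main} forces consistency, so part (2) proves it in every model satisfying the printed assumptions in which it is true.

\begin{rem}\label{rem:typo}
In \cite{EM}, our $\varepsilon$ is called $\varepsilon'/4$ in the density-power case and $\varepsilon''$ in the H\"older-based case. Our table says
\[
\varepsilon'=\Big(\frac1{2\lam+1}+2\lam-1\Big)K_{2\lam}-\lam^2K_\lam^2,\qquad
\varepsilon''=\frac14\Big(\frac1{2\lam+1}-\frac1{(\lam+1)^2}\Big)K_{2\lam}.
\]
The first formula is printed there with $2(\lam+1)$ for $2\lam+1$, which contradicts the limit $\varepsilon'\to0$ stated just after it. The second is printed with $K_{2\lam}^2$ for $K_{2\lam}$. As a check, for $d=1$ and $S=\theta^2$ our H\"older-based variance is $\tz^2(\lam+1)^3(3\lam^2+4\lam+2)/\{4(2\lam+1)^{5/2}\}$, in agreement with \cite[Theorem 3.1]{NS}.
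\end{rem}

\appendix

\section{Auxiliary results}\label{sec:aux}

Assumptions \ref{A:S} and \ref{A:B} are in force from now on.

\subsection{Bounds for the summand}

Fix $L>0$. For $|x|\le L$, the function $\ell$ is bounded above, and $\ell$ and its derivatives in $(y,\theta,\lam)$ up to order three are $O(1+|y|^2)$. By \eqref{eq:zeta}, every partial derivative $D$ in $(y,\theta,\lam)$ of order $0,\dots,3$ therefore satisfies
\begin{equation}\label{eq:smooth}
|D\zeta|\lesssim(1+|y|)^C\qquad(|x|\le L,\ 0\le\lam\le\lbar),
\end{equation}
with a constant depending on $L$. We also have, for all $x$ and $y$,
\begin{equation}\label{eq:bounded}
|\p_\theta^k\zeta|\lesssim\lam^{-1}(1+|x|)^C\qquad(0\le k\le2,\ 0<\lam\le\lbar).
\end{equation}
To see this, put $u=\sqrt\lam\,y$, so that
\[
\lam\zeta+1=(\det S)^{-\alpha\lam/2}\big\{(2\pi)^{-d\lam/2}e^{-S^{-1}[u^{\otimes2}]/2}-\lam\beta\big\}.
\]
This function and its first two $\theta$-derivatives are bounded by a multiple of $(1+|x|)^C(1+|u|^4e^{-S^{-1}[u^{\otimes2}]/2})$. Now use $|u|^2\le|S|\,S^{-1}[u^{\otimes2}]$.

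\subsection{Removing the contamination}

The $d\times r'$ matrix $(\rho(x)^{-1}\sigma(x,\tz),\,0)$ has orthonormal rows. Gram--Schmidt completes it to an orthogonal matrix $O(x)$ that is Borel in $x$. By L\'evy's characterization, $W=\int_0^\cdot O(\lx_{s-})\,dw'_s$ is an $(\F_t)$-Wiener process. Its first $d$ coordinates $B$ satisfy
\[
\sigma(\lx_{s-},\tz)\,dw_s=\rho(\lx_{s-})\,dB_s,
\]
and $dw'_s=O(\lx_{s-})^\top dW_s$. The point of this change is that $\rho$ is $\mathcal C^2$, while $\sigma$ need not be.

Let $\tau=\inf\{t\le T:|\lx_t|+|\mu_t|+|\mu'_t|+|\sigma'_t|>L\}$ and $\Omega_L=\{\tau=\infty\}$. C\`adl\`ag paths are bounded, so $P[\Omega_L]\to1$ as $L\to\infty$. Hence convergence in probability, and convergence of the form \eqref{eq:stable}, need only be proved on each $\Omega_L$. We fix $L$ and let constants depend on it.

Put $x_t=\lx_tI(t<\tau)$ and $\bar\mu_t=\mu_tI(t<\tau)$. Subtract from $\rho(\lx_t)-\rho(\lx_0)$ the sum of its jumps up to time $t$, and stop the result at $\tau$. By It\^o's formula, the process so obtained is
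\[
\rho^c_t=\int_0^tb_s\,ds+\sum_{i=1}^{r'}\int_0^tv^i_s\,dW^i_s,
\]
with bounded progressively measurable matrices $b$ and $v=(v^i)$. Abbreviate $x_{j-1}=x_{t_{j-1}}$ and $\rho_{j-1}=\rho(x_{j-1})$, and define
\begin{gather*}
Z_j=\frac{\Delta_jB}{\sqrt h},\qquad
R_j=\frac1h\Big(\int_j\bar\mu_s\,ds+\int_j(\rho^c_s-\rho^c_{t_{j-1}})\,dB_s\Big),\\
\tH_n(\theta)=\sumj\zeta\big(x_{j-1},\,\rho_{j-1}Z_j+\sqrt h\,R_j,\,\theta;\lam_n\big).
\end{gather*}
Each $Z_j$ is standard normal and independent of $\F_{t_{j-1}}$. By BDG, every moment of $R_j$ is bounded uniformly in $n$ and $j$.

On $\Omega_L\cap\{j\notin\bad\}$ we have $\rho(\lx_{s-})=\rho_{j-1}+\rho^c_s-\rho^c_{t_{j-1}}$ for $s\in(t_{j-1},t_j]$. The $dB$-integrals of the two sides agree a.s.\ on this event, being limits in probability of the same Riemann sums. Thus $X_{t_{j-1}}=x_{j-1}$ and $h^{-1/2}\Delta_jY=\rho_{j-1}Z_j+\sqrt hR_j$ there. On $\Omega_L$, the sums $\HH_n$ and $\tH_n$ therefore differ only in the terms $j\in\bad$, and \eqref{eq:bounded} and \eqref{eq:few} give
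\begin{equation}\label{eq:remove}
\max_{0\le k\le2}\sup_\theta|\p_\theta^k(\HH_n-\tH_n)|\lesssim\frac1{\lam_n}\sum_{j\in\bad}(1+|X_{t_{j-1}}|)^C=o_p(\sqrt n).
\end{equation}

\subsection{Limit theorems}

\subsubsection{Law of large numbers}
Set
\begin{align*}
Q_\lam(x,\theta,\theta')&=\int\zeta(x,y,\theta;\lam)\,\phi(y;S(x,\theta'))\,dy,\\
\HH_\infty(\theta)&=\frac1T\int_0^TQ_{\lam_\infty}(\lx_t,\theta,\tz)\,dt.
\end{align*}
By \eqref{eq:smooth}, we may differentiate under these integrals.

\begin{lem}\label{lem:lln}
For $k=0,2$, we have $\sup_{\theta\in\cT}|\p_\theta^k(n^{-1}\HH_n-\HH_\infty)|\cip0$.
\end{lem}

\begin{proof}
By \eqref{eq:remove}, we may replace $\HH_n$ by $\tH_n$ and $\lx$ by $x$. By \eqref{eq:smooth}, the function inside the supremum is then Lipschitz in $\theta$, with a Lipschitz constant bounded in $L^1$. As $\cT$ is compact, it suffices to treat a fixed $\theta$.

Dropping $\sqrt hR_j$ and replacing $\lam_n$ by $\lam_\infty$ changes $n^{-1}\p_\theta^k\tH_n(\theta)$ by $O(\sqrt h+|\lam_n-\lam_\infty|)$ in $L^1$. Replacing each summand by its $\F_{t_{j-1}}$-conditional mean then costs $O(n^{-1/2})$ in $L^2$, since martingale differences are orthogonal. What remains is $n^{-1}\sum_j\p_\theta^kQ_{\lam_\infty}(x_{j-1},\theta,\tz)$. This is a Riemann sum of a c\`adl\`ag function, so it converges to the required integral.
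\end{proof}

\subsubsection{Reduction to step processes}
Let $\xi$ be bounded and progressively measurable. Split $[0,T)$ into the blocks $D_i=[(i-1)T/m,iT/m)$, $i=1,\dots,m$. Define $\xi^{(m)}$ on $D_i$ as the average of $\xi$ over $D_{i-1}$, and as zero on $D_1$. Its value on each block is known at the start of that block, and
\begin{equation}\label{eq:step}
E\int_0^T|\xi_t-\xi^{(m)}_t|^2\,dt\to0\qquad(m\to\infty).
\end{equation}
Indeed, the maps $\xi\mapsto\xi^{(m)}$ are contractions of $L^2[0,T]$. They tend to the identity on continuous functions, hence on all of $L^2[0,T]$, and bounded convergence gives \eqref{eq:step}. We use this fact twice: with $m=n$ for odd functions, and with $m$ fixed for even ones.

\begin{lem}\label{lem:odd}
Let $f_n(x,z)\in\R^d$ be Borel and odd in $z$, with $|f_n(x,z)|\lesssim(1+|z|)^C$ for $|x|\le L$. Then $n^{-1}\sumj f_n(x_{j-1},Z_j)[R_j]\cip0$.
\end{lem}

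\begin{proof}
Replace $(\bar\mu,b,v)$ by $(\bar\mu^{(n)},0,v^{(n)})$ in the definition of $R_j$. This gives
\[
R_j^\circ=\bar\mu^{(n)}_{t_{j-1}}+\frac1h\sum_iv^{i,(n)}_{t_{j-1}}\int_j(W^i_s-W^i_{t_{j-1}})\,dB_s.
\]
By the Cauchy--Schwarz inequality, the It\^o isometry and \eqref{eq:step},
\[
\frac1n\sumj E|R_j-R^\circ_j|^2\lesssim h+E\int_0^T\big(|\bar\mu_t-\bar\mu^{(n)}_t|^2+|v_t-v^{(n)}_t|^2\big)\,dt\to0.
\]
So, by Cauchy--Schwarz again, we may replace $R_j$ by $R_j^\circ$.

Reversing the sign of $(W_s-W_{t_{j-1}})_{s\ge t_{j-1}}$ preserves its law given $\F_{t_{j-1}}$. It leaves $R_j^\circ$ unchanged and sends $Z_j$ to $-Z_j$. Hence the terms $f_n(x_{j-1},Z_j)[R^\circ_j]$ are martingale differences. Their variances are bounded, so their average is $O(n^{-1/2})$ in $L^2$.
\end{proof}

\begin{lem}\label{lem:clt}
Let $g$ be an even vector-valued Borel function on $\R^d$ such that $g(Z)$ has mean zero and finite covariance matrix $G$. Let $\Phi$ be a bounded adapted c\`adl\`ag matrix process with $p$ rows. Then
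\[
\frac1{\sqrt n}\sumj\Phi_{t_{j-1}}g(Z_j)\scl\Big(\frac1T\int_0^T\Phi_tG\Phi_t^\top dt\Big)^{1/2}\eta.
\]
\end{lem}

\begin{proof}
Replacing $\Phi$ by $\Phi^{(m)}$ on the left causes an error whose second moment is at most
\[
\frac Cn\sumj E|\Phi_{t_{j-1}}-\Phi^{(m)}_{t_{j-1}}|^2\ \xrightarrow{n\to\infty}\ \frac CT\,E\int_0^T|\Phi_t-\Phi^{(m)}_t|^2\,dt.
\]
By \eqref{eq:step}, this limit tends to zero as $m\to\infty$, and so does the $L^1$-error in the integral on the right. In view of \eqref{eq:stable}, it suffices to treat $\Phi^{(m)}$ with $m$ fixed. The sum is then $\sum_{i=1}^m\Phi_{[i]}V_{n,i}$, where $\Phi_{[i]}$ is the value of $\Phi^{(m)}$ on $D_i$ and
\[
V_{n,i}=n^{-1/2}\sum_{j:\,t_{j-1}\in D_i}g(Z_j).
\]

Write $V_n=(V_{n,i})_{i\le m}$. Let $V=(V_i)_{i\le m}$ have i.i.d.\ $N(0,G/m)$ components and be independent of $\F$. The vectors $(g(Z_j),Z_j)$ are i.i.d., with a law free of $n$, and $E[g(Z)Z^\top]=0$ because $g$ is even. Also $B_s=\sqrt h\sum_{j:\,t_{j-1}<s}Z_j+o_p(1)$. Given times $s_1,\dots,s_k$, cut the blocks at these times and apply the classical central limit theorem on each piece. It follows that
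\[
(V_n,B_{s_1},\dots,B_{s_k})\to(V,B_{s_1},\dots,B_{s_k})\quad\text{in law}.
\]
Thus, for bounded continuous $f$,
\begin{equation}\label{eq:mix}
E[Uf(V_n)]\to E[U]\,E[f(V)]
\end{equation}
whenever $U$ is a bounded continuous function of finitely many values of $B$. Such $U$ are dense among the integrable functionals of $B$, so \eqref{eq:mix} holds for all of these. As $V_n$ is itself a functional of $B$, conditioning on $B$ extends \eqref{eq:mix} to every integrable $\F$-measurable $U$.

This means $V_n\scl V$, and therefore $\sum_i\Phi_{[i]}V_{n,i}\scl\sum_i\Phi_{[i]}V_i$. Given $\F$, the limit is centered normal with covariance $m^{-1}\sum_i\Phi_{[i]}G\Phi_{[i]}^\top$, as required.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{Divergence and consistency}

\begin{lem}\label{lem:max}
For $\lam\in[0,\lbar]$, we have $Q_\lam(x,\theta,\theta')\le Q_\lam(x,\theta',\theta')$, with equality only if $S(x,\theta)=S(x,\theta')$.
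\end{lem}

\begin{proof}
Call the two matrices $S$ and $S'$, and let $e_1,\dots,e_d>0$ be the eigenvalues of $S^{-1/2}S'S^{-1/2}$. For $\lam=0$, the left side minus the right side is $\frac12\sum_i(\log e_i-e_i+1)$, and the claim follows.

For $\lam>0$, we use the weighted arithmetic--geometric mean inequality
\begin{equation}\label{eq:amgm}
1+\lam s\ge(\lam+1)s^{\lam/(\lam+1)}\qquad(s>0),
\end{equation}
which is strict unless $s=1$. With $q=(\prod_ie_i)^{\lam/2}$, a Gaussian integral and \eqref{eq:amgm} give
\begin{align*}
(\det S')^{\alpha\lam/2}\{\lam Q_\lam(x,\theta,\theta')+1\}
&=q^\alpha\Big\{(2\pi)^{-d\lam/2}\prod_i(1+\lam e_i)^{-1/2}-\lam\beta\Big\}\\
&\le(\lam+1)K_\lam\,q^{\alpha-1/(\lam+1)}-\lam\beta q^\alpha,
\end{align*}
with equality exactly when $S=S'$. It remains to see that the last expression is largest at $q=1$. In the H\"older-based case it is constant. In the density-power case it is $K_\lam\{(\lam+1)q^{\lam/(\lam+1)}-\lam q\}$, and \eqref{eq:amgm} applies once more.
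\end{proof}

Suppose that Assumption \ref{A:I} holds. By Lemma \ref{lem:max} and the right-continuity of $\lx$, the continuous function $\HH_\infty$ a.s.\ has $\tz$ as its only maximizer on $\cT$. So, for $\delta>0$, the gap $\chi=\HH_\infty(\tz)-\sup_{|\theta-\tz|\ge\delta}\HH_\infty(\theta)$ is a.s.\ positive. By Lemma \ref{lem:lln},
\[
P\big[|\tes-\tz|\ge\delta\big]\le P\Big[2\sup_\theta|n^{-1}\HH_n-\HH_\infty|\ge\chi\Big]\to0.
\]
This proves part (1).

\subsection{The Hessian}

Let $\psi_\lam(x,z)=\p_\theta\zeta(x,\rho(x)z,\tz;\lam)$. Differentiating \eqref{eq:summand} once gives
\begin{equation}\label{eq:psi}
\psi_{\lam,k}(x,z)=\tfrac12\dd^{-\alpha\lam/2}\big\{\phi(z)^\lam\big(A_k[z^{\otimes2}]-\alpha\tr A_k\big)+\alpha\beta\lam\tr A_k\big\}.
\end{equation}
By continuity this also holds at $\lam=0$, where it is the Gaussian score $\frac12(A_k[z^{\otimes2}]-\tr A_k)$. By Lemma \ref{lem:max},
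\[
\int\p_\theta\zeta(x,y,\theta;\lam)\,\phi(y;S(x,\theta))\,dy=0\qquad\text{for all }\theta\in\Theta.
\]
Evaluating this identity and its $\theta$-derivative at $\tz$ yields
\begin{equation}\label{eq:info}
E[\psi_\lam(x,Z)]=0,\qquad
-\p_\theta^2Q_\lam(x,\theta,\tz)\big|_{\theta=\tz}=E[\psi_\lam(x,Z)\psi_0(x,Z)^\top].
\end{equation}

For $\nu\ge0$ we have $\phi^{\nu+1}=(\nu+1)K_\nu\,\phi(\cdot;I_d/(\nu+1))$. For symmetric $A$ and $A'$, the forms $A[Z^{\otimes2}]$ and $A'[Z^{\otimes2}]$ have means $\tr A$ and $\tr A'$ and covariance $2\tr(AA')$. Hence, for real $a$ and $a'$,
\begin{multline}\label{eq:gauss}
E\big[\phi(Z)^\nu\big(A[Z^{\otimes2}]-a\tr A\big)\big(A'[Z^{\otimes2}]-a'\tr A'\big)\big]\\
=\frac{K_\nu}{\nu+1}\big\{2\tr(AA')+(a(\nu+1)-1)(a'(\nu+1)-1)\tr A\tr A'\big\}.
\end{multline}
The last term of \eqref{eq:psi} contributes nothing to $E[\psi_\lam\psi_0^\top]$, since $\psi_0$ has mean zero. So \eqref{eq:gauss} with $(\nu,a,a')=(\lam,\alpha,1)$ shows that
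\[
E[\psi_{\lam,k}\psi_{0,l}]=\frac{K_\lam}{2(\lam+1)}\dd^{-\alpha\lam/2}\big\{\tr(A_kA_l)+\gamma\tr A_k\tr A_l\big\},
\]
where $\gamma=\lam(\alpha(\lam+1)-1)/2$ is the tabulated value. By \eqref{eq:info} and \eqref{eq:Gam},
\begin{equation}\label{eq:hess}
-\p_\theta^2\HH_\infty(\tz)=\Gamma_0(\lam_\infty).
\end{equation}

\subsection{The gradient}

On $\Omega_L$, it follows from \eqref{eq:remove}, Taylor's formula in $y$ and \eqref{eq:smooth} that
\[
\Delta_n=\frac1{\sqrt n}\sumj\psi_{\lam_n}(x_{j-1},Z_j)
+\frac{\sqrt T}{n}\sumj\p_y\p_\theta\zeta(x_{j-1},\rho_{j-1}Z_j,\tz;\lam_n)[R_j]+o_p(1),
\]
the Taylor remainder being $O(\sqrt n\,h)$ in $L^1$. Since $\p_y\p_\theta\zeta$ is odd in $y$, the second term is $o_p(1)$ by Lemma \ref{lem:odd}. By \eqref{eq:info}, the summands of the first term are martingale differences for every value of $\lam$. Replacing $\lam_n$ by $\lam:=\lam_\infty$ there thus costs $O(|\lam_n-\lam|)$ in $L^2$, by \eqref{eq:smooth}.

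By \eqref{eq:psi}, we can write $\psi_\lam(x,z)=\Phi(x)g(z)$ with $\Phi$ continuous, where $g$ lists the entries of the even matrix function $\phi(z)^\lam(z^{\otimes2}-\alpha I_d)+\alpha\beta\lam I_d$. As $E[\psi_\lam(x,Z)]=0$, this remains true after centering $g$. Lemma \ref{lem:clt} with $\Phi_t=\Phi(x_t)$, followed by $L\to\infty$, shows that $\Delta_n$ converges stably to a mixed normal vector with covariance
\[
\frac1T\int_0^T\!\!\int\psi_\lam(\lx_t,z)^{\otimes2}\phi(z)\,dz\,dt.
\]
To evaluate the inner integral, note that the last term of \eqref{eq:psi} is minus the mean of the first. So we apply \eqref{eq:gauss} with $(\nu,a,a')=(2\lam,\alpha,\alpha)$ and subtract the product of the means. The result is the integrand of \eqref{eq:Sig} with
\[
4\varepsilon=\frac{K_{2\lam}}{2\lam+1}\big(\alpha(2\lam+1)-1\big)^2-(\alpha\beta\lam)^2,
\]
which is the tabulated value. We have proved
\begin{equation}\label{eq:score}
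\Delta_n\scl\Sigma_0(\lam_\infty)^{1/2}\eta.
\end{equation}

\subsection{Conclusion}

Assume the hypotheses of part (2). With probability tending to one, $\tes\in\Theta$, and then $\p_\theta\HH_n(\tes)=0$. On this event,
\[
\overline\Gamma_n\sqrt n(\tes-\tz)=\Delta_n,\qquad
\overline\Gamma_n:=-\frac1n\int_0^1\p_\theta^2\HH_n\big(\tz+s(\tes-\tz)\big)\,ds.
\]
Lemma \ref{lem:lln}, consistency and \eqref{eq:hess} give $\overline\Gamma_n\cip\Gamma_0(\lam_\infty)$. This limit is a.s.\ invertible and is also the a.s.\ limit of $\Gamma_0(\lam_n)$. Since $\Delta_n$ is tight by \eqref{eq:score}, the expansion in \eqref{eq:main} follows. The convergence in \eqref{eq:main} follows from the stability of \eqref{eq:score}. \qed

\end{document}
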